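# Spectral Community Detection in Directed Networks with Localized Singular Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for D-SCORE require the leading singular vectors of the adjacency matrix to be close to their population versions. In a sparse network with hubs, these vectors localize and become asymptotically orthogonal to the signal. We prove that D-SCORE can be consistent nevertheless. The very small entries of a localized singular vector count paths to a hub, and the ratio step recovers the communities from these counts. For the directed degree-corrected block model with well-separated hubs, we identify resonant densities at which D-SCORE fails. We also give a necessary and sufficient condition for consistent convex clustering of the ratios, and an algorithm that attains it. For power-law in-degrees of finite variance, the transition occurs at average degree $\exp(\Theta(\sqrt{\log n}))$.

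## 1 Introduction

Citation databases, the web and follower networks are large, sparse and directed. In each of them a few nodes receive far more links than the others. Community detection has to find the groups in such a network without being misled by these hubs.

The stochastic block model (Holland et al., 1983) does not allow hubs. The degree-corrected block model (Karrer and Newman, 2011) does, and its directed version, the Directed-DCBM, gives each node a sending and a receiving parameter. The D-SCORE algorithm of Ji and Jin (2016), which extends SCORE (Jin, 2015), cancels these parameters by dividing the leading singular vectors entrywise by the first one.

Wang, Liang and Ji (2020) asked how degree heterogeneity affects D-SCORE and when the algorithm is consistent. Let $d$ be the order of the average degree and $dH$ the order of the largest degree. Their theorem requires $d\gg H\log n$. A restriction of this kind is unavoidable in any proof that compares the singular vectors with their population versions. The signal has norm of order $d$, whereas the star around a hub has norm of order $\sqrt{dH}$. When $d\ll H$, the leading singular vectors are essentially those of stars.

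This paper studies the regime $d\ll H$, which is the usual one for sparse networks with power-law degrees of finite variance.

### 1.1 Contribution

First, we determine the entries of the localized singular vectors at typical nodes (Propositions 1–5). These entries carry a vanishing share of the norm. After rescaling, they are path counts whose means depend on the community of the node.

Second, we prove that the unmodified D-SCORE and D-SCORE$_q$ can be consistent when their singular vectors are asymptotically orthogonal to the population ones (Theorem 1). Spectral clustering without normalization fails on the same networks. Consistency of D-SCORE is not monotone in the density: it breaks down when $Hd^t\asymp n$ for an integer $t$.

Third, we find the exact threshold for clustering the ratios (Theorem 2). Let $\sigma_1,\sigma_2$ be the two largest singular values of the expected adjacency matrix. Under a separation condition, which generically only asks that the hubs do not all lie in one community, the threshold is
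$$H\sigma_1^{\,t-2}\ \ll\ n\ \ll\ H(\sigma_2^2/\sigma_1)^t\qquad\text{for some integer }t=t_n. \tag{1.1}$$
When (1.1) holds, a variant of D-SCORE is consistent. Otherwise no partition of the ratios into convex cells is consistent, even one chosen with knowledge of the labels. The variant avoids the resonances because the left and right singular vectors are never resonant together.

### 1.2 Related Work

Spectral clustering of the adjacency matrix under degree correction was analyzed by Jin (2015), Lei and Rinaldo (2015), Wang et al. (2020) and Jin et al. (2022); see the survey of Ke and Jin (2022). These results rest on closeness of empirical and population eigenvectors. To our knowledge, no consistency theorem for SCORE or D-SCORE was known without it.

Localization at hubs was studied by Mihail and Papadimitriou (2002), Chung et al. (2003), Martin et al. (2014) and Buc-d'Alché and Knowles (2026). Proposition 1 is a result of this known type. Localization is commonly treated as the point at which adjacency methods stop working (Krzakala et al., 2013), and the usual remedy is to normalize or trim the matrix (Rohe et al., 2016; Gao et al., 2018). Such methods work at much lower densities than (1.1). Our lower bound concerns the ratio embedding and is not information-theoretic.

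The closest work is Gulikers et al. (2017). They prove localization in a degree-corrected block model and argue that the leading eigenvectors should then not be expected to reveal the blocks. They also observe on data that the tiny entries of a localized eigenvector of a normalized matrix remain correlated with the labels. We prove an effect of this kind for the adjacency matrix.

Distances and walks from seed nodes have been used deliberately for community detection (Bhattacharyya and Bickel, 2014; Abbe and Sandon, 2015; Kloumann et al., 2017). Our proofs use the self-avoiding path expansion of a resolvent (Feenberg, 1948), a martingale in the style of Kesten and Stigum (1966), and Poisson approximation as in the study of graph distances (Barbour and Reinert, 2011). The determinant in Algorithm 1 is related to the criterion of Kong (2020).

## 2 Network Models

### 2.1 Directed-DCBM

There are $n$ nodes with labels $g_i\in\{1,\dots,K\}$. The entries of the adjacency matrix $A$ are independent Bernoulli variables with means
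$$\Omega(i,j)=\theta(i)B(g_i,g_j)\delta(j).$$
Put $d=\sigma_1(\Omega)$ and $\rho=\sigma_2(\Omega)/\sigma_1(\Omega)$.

We split node $i$ into a *sender* $i^+$ and a *receiver* $i^-$. This gives a bipartite graph $G$ on $2n$ *vertices*, with adjacency matrix $\mathcal A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$. Vertex $i^\pm$ has *type* $\tau_{i^\pm}=(g_i,\pm)$, and the *weights* are
$$w_{i^+}=\sqrt n\,\theta(i)/\|\theta\|,\qquad w_{i^-}=\sqrt n\,\delta(i)/\|\delta\|.$$
Write $p_{uv}=\mathbb E\mathcal A(u,v)$ and $\Delta_v=\sum_up_{uv}$.

Let $\Psi=\mathrm{diag}(\Psi_+,\Psi_-)$ be the positive diagonal $2K\times2K$ matrix with $\Psi(a,a)^2=n^{-1}\sum_{\tau_v=a}w_v^2$. Define
$$S=\frac{\Psi_+B\Psi_-}{\|\Psi_+B\Psi_-\|},\quad \mathcal S=\begin{pmatrix}0&S\\S^T&0\end{pmatrix},\quad Q=\Psi^{-1}\mathcal S\Psi,\quad P_t=\Psi^{-1}\mathcal S^t\Psi^{-1}.$$
The nonzero singular values of $\Omega$ are those of $dS$. Moreover $Q=P_1\Psi^2$, $P_t=Q^{t-1}P_1$, and
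$$(\mathbb E\mathcal A)^t(u,v)=\frac{d^t}{n}\,w_uw_v\,P_t(\tau_u,\tau_v),\qquad t\ge1. \tag{2.1}$$

### 2.2 Notations

The letters $c,C$ denote positive constants that may change between lines, and "w.h.p." means with probability tending to one. We write $\|\cdot\|$ for the Euclidean or spectral norm and $|\cdot|$ for the $\ell_1$ norm of a vector.

The $k$-th singular triple of $A$ is $(\hat\sigma_k,\hat U_k,\hat V_k)$. We take the entry of $\hat V_k$ of largest magnitude to be positive, and $\hat U_k=A\hat V_k/\hat\sigma_k$. Then $\psi_k=(\hat U_k,\hat V_k)$ is the $k$-th eigenvector of $\mathcal A$. The *ratios* are $R_k(v)=\psi_k(v)/\psi_1(v)$. The $n\times K$ singular vector matrices of $\Omega$ are $U$ and $V$.

Let $\mathrm{Err}$ be the fraction of misclustered nodes, minimized over permutations of the labels. A procedure is *consistent* if $\mathrm{Err}\to0$ in probability. It *fails* if $\mathbb P(\mathrm{Err}\le u_n)\to0$ for every sequence $u_n\to0$.

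### 2.3 Assumptions

The following assumptions hold throughout, with fixed $K,M\ge2$ and $\epsilon\in(0,1/2]$.

**Assumption 1.** The matrix $B$ is fixed, nonsingular and has positive entries. Every community has at least $cn$ nodes.

**Assumption 2.** $\min_vw_v\ge c$ and $\sum_vw_v^{2+\epsilon}\le Cn$.

List the vertices as $x_1,x_2,\dots$ in decreasing order of $\Delta_v$. We call $x_1,\dots,x_M$ the *hubs*, and put $h_k=\tau_{x_k}$, $H=w_{x_1}$ and $\Delta=dH$.

**Assumption 3.** The hubs are receivers, and $\Delta_{x_k}-\Delta_{x_{k+1}}\ge c\Delta_{x_1}$ for $k\le M$. Moreover $H\ge n^\epsilon$, $d\to\infty$ and $d/H\to0$.

Section 5 verifies these assumptions for power-law in-degrees. If the hubs are senders, one transposes $A$.

We record some consequences. The diagonal entries of $\Psi$, the entries of $S$ and $\sigma_K(S)$ lie in $[c,1]$. Hence
$$\rho\ge c,\quad \|Q^s\|\le C,\quad\|Q^{-s}\|\le C^s,\quad\Delta_v\asymp dw_v,\quad w_v\le CH,\quad w_{x_k}\asymp H\ \ (k\le M).$$

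Say that a type or vertex *matches* $t$ if it is a sender and $t$ is odd, or a receiver and $t$ is even. Define $\phi$ by letting $\Psi\phi$ consist of the positive leading left and right singular vectors of $S$. Its entries lie in $[c,C]$. If $a$ matches $t$ and $h$ is a receiver type, then
$$P_t(a,h)\asymp1,\qquad P_t(a,h)=\phi(a)\phi(h)+O(\rho^t). \tag{2.2}$$
The lower bound follows from $\mathcal S^t(a,h)\ge c(\mathcal S^{t-1}\Psi\phi)(a)=c(\Psi\phi)(a)$. The rest follows from the singular value decomposition of $S$.

Finally, define
$$m_t=\frac{Hd^t}{n},\qquad t^*=\max\{t:m_{t-2}\le1\},\qquad\zeta=(d/H)^{\epsilon/4}.$$
By (2.1), $m_t$ is the scale of the number of paths of length $t$ from a typical matching vertex to a hub. Since $H^{2+\epsilon}\le Cn$, we have $m_1\to0$ and $3\le t^*\le2+\log n/\log d$. For all constants $c,C$,
$$C^{t^*}\zeta^c\to0. \tag{2.3}$$
Indeed, if $d\le\sqrt H$ then $\zeta\le n^{-\epsilon^2/8}$ and $t^*=o(\log n)$. Otherwise $t^*$ is bounded.

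## 3 Algorithms

We use the definitions of Wang et al. (2020), including exact minimization of the $k$-means objective.

- **D-SCORE** applies $k$-means to the rows $(R_k(i^+),R_k(i^-))_{2\le k\le K}$, with entries truncated to $[-\log n,\log n]$.
- **D-SCORE$_q$**, for $q\ge1$, instead divides each of $(\psi_k(i^+))_{k\le K}$ and $(\psi_k(i^-))_{k\le K}$ by its $\ell_q$ norm.
- **oPCA** applies $k$-means to these entries without normalization.

Quotients with zero denominator are set to zero. The *intersection-with-attachment* version runs $k$-means only on nodes that lie in the largest components of both $AA^T$ and $A^TA$. It labels the other nodes afterwards.

The following variant treats the two sides separately and uses the network to choose between them.

> **Algorithm 1 (log-D-SCORE).** Input: $A$, $K$, $M$.
>
> 1. Put $X(v)=(\log R_k(v))_{2\le k\le M}$ if $\psi_1(v),\dots,\psi_M(v)>0$, and $X(v)=0$ otherwise.
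> 2. Draw $\lceil\log n\rceil$ independent uniform $K$-tuples of nodes.
> 3. For each tuple $(i_1,\dots,i_K)$ and each sign $\pm$, form a candidate labeling. It gives node $i$ the smallest label $a$ that minimizes $\|X(i^\pm)-X(i_a^\pm)\|$.
> 4. Output the candidate $\ell$ that maximizes $|\det\mathsf E(\ell)|$, where $\mathsf E(\ell)(a,b)=\sum_{\ell_i=a,\,\ell_j=b}A(i,j)$.

Call node $i$ *positive* if $\psi_k(i^\pm)>0$ for all $k\le M$, and let $R(i)\in(0,\infty)^{2M-2}$ collect its ratios. A *convex rule* chooses a map $f$ that acts on each coordinate by a nondecreasing function, together with disjoint convex sets $\mathcal C_1,\dots,\mathcal C_K$. It outputs a labeling in which every positive node with label $a$ has $f(R(i))\in\mathcal C_a$. All these choices may depend on $A$ and on the true labels.

Algorithm 1 is a convex rule. So is D-SCORE, with any truncation level, because optimal $k$-means clusters lie in the open Voronoi cells of their centers.

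## 4 Main Results

We first show that the singular vectors localize (Proposition 1). We then compute the means of certain path counts (Proposition 2) and show that these counts approximate the entries (Proposition 3). Propositions 4 and 5 describe their concentration and their fluctuations. The two theorems follow from these five statements.

### 4.1 Entries of the Localized Singular Vectors

The proofs for this subsection are in Appendix A. Let $G'$ be $G$ with the hubs deleted, and let $\mathcal A'$ be its adjacency matrix.

**Proposition 1.** *There is an event $\mathcal E$ of probability $1-o(1)$ on which, for all $k\le M$ and all vertices $v$,*
$$\hat\sigma_k^2=(1+O(\zeta))\Delta_{x_k},\qquad\big\|\psi_k-e_{x_k}-\Delta_{x_k}^{-1/2}\mathcal Ae_{x_k}\big\|\le C\zeta,$$
$$\|\mathcal A'\|^2\le\hat\sigma_M^2-c\Delta,\qquad\deg v\le\Delta_v+\zeta\Delta.$$
*Moreover, $\|U^T\hat U_k\|+\|V^T\hat V_k\|\to0$ in probability.*

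A pair $(o,t)$ is *admissible* if $2\le t\le t^*$ and $o$ is a non-hub vertex that matches $t$. Let $\Sigma_s(o)$ be the set of vertices at distance $s$ from $o$ in $G'$. For an admissible pair, put
$$Y_k(o)=\sum_{v\in\Sigma_{t-1}(o)}\mathcal A(v,x_k),\qquad\Lambda_k(o)=\mathbb E[Y_k(o)\mid G'].$$

**Proposition 2.** *For each admissible pair there is a $G'$-measurable row vector $\eta(o)\in\mathbb R^{2K}$, supported on the types that match $t$, such that for all $k\le M$,*
$$\Lambda_k(o)=\frac{d^t}nw_ow_{x_k}\big[(e_{\tau_o}+\eta(o))P_t\big](h_k),\qquad\mathbb E|\eta(o)|\le Cw_o\big(d^{-\epsilon/2}+C^t\zeta\big).$$
*Also, $\mathbb EY_k(o)\ge(\mathbb E\mathcal A)^t(o,x_k)-Cw_o^2t\zeta m_t$.*

The error $\eta$ is multiplied by $P_t$, so it contracts along with the signal. This is what permits $t\to\infty$.

**Proposition 3.** *For each admissible pair, $k\le M$ and $u>0$,*
$$\mathbb P\big(\mathcal E,\ |\hat\sigma_k^t\psi_k(o)-Y_k(o)|>um_t\big)\le Cw_o^2\,(m_{t-2}+t\zeta/u).$$

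For a type $a$ that matches $t$, define
$$r_{t,k}(a)=\frac{P_t(a,h_k)}{P_t(a,h_1)},\qquad\lambda_{t,k}=\Big(\frac{\hat\sigma_1}{\hat\sigma_k}\Big)^t\frac{w_{x_k}}{w_{x_1}}.$$

**Proposition 4.** *For each admissible pair and $0<u\le c$, we have*
$$\psi_k(o)>0\quad\text{and}\quad|R_k(o)/\lambda_{t,k}-r_{t,k}(\tau_o)|\le Cu\rho^t\qquad\text{for all }k\le M$$
*on $\mathcal E$, outside an event of probability at most*
$$Cw_o^2\Big(m_{t-2}+\frac{d^{-\epsilon/2}+C^t\zeta}{u}+\frac1{u^2\rho^{2t}m_t}\Big).$$

Since $\sum_ow_o^2\le2n$, these bounds can be averaged over the nodes. The ratios therefore still cancel the degree parameters, but their limits now depend on the communities of the hubs.

For the next result, let $\mathcal T$ consist of one integer or of two consecutive integers, each satisfying
$$m_t\ge c,\qquad m_{t-2}\to0,\qquad m_t^4\zeta\le1. \tag{4.1}$$
Pair each $t\in\mathcal T$ with the copy $o$ of node $i$ that matches it. Let $\mathbf Y(i)$ collect the resulting counts $Y_k(o)$. Let $\nu_i$ be the law of independent Poisson variables with the means $\Lambda_k(o)$. The $M$ nodes containing a hub are omitted.

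**Proposition 5.** *Under (4.1), for any deterministic sets $\mathcal D_i$,*
$$\frac1n\sum_i\big(\mathbf 1\{\mathbf Y(i)\in\mathcal D_i\}-\nu_i(\mathcal D_i)\big)\to0\quad\text{in probability}.$$
*W.h.p., all but $o(n)$ nodes satisfy $|\hat\sigma_k^t\psi_k(o)-Y_k(o)|\le\zeta^{1/4}$ for all these counts.*

### 4.2 Performance Guarantee for D-SCORE and D-SCORE$_q$

The hubs are *separating* if, for all $2\le t\le t^*$ and all types $a\ne b$ that match $t$,
$$\max_{k\le M}|r_{t,k}(a)-r_{t,k}(b)|\ge c\rho^t.$$

**Lemma 1.** *The hubs are separating in each of the following cases.*

*(a) They meet every community, and either $\sigma_K(\Omega)=\sigma_2(\Omega)$ (in particular, if $K=2$) or $d\ge n^\epsilon$.*

*(b) They meet at least two communities, $\Psi$ converges, and $B$ lies outside a Lebesgue null set that depends only on $\lim\Psi$.*

**Theorem 1 (D-SCORE under localization).** *Let $M=K$ and $n^\epsilon\le d\le Hn^{-\epsilon}$.*

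*(i) Suppose that the hubs are separating and that $m_t\notin[n^{-\epsilon},n^\epsilon]$ for every integer $t$. Then D-SCORE and D-SCORE$_q$, with or without intersection-with-attachment, satisfy $\mathrm{Err}\le n^{-c}$ w.h.p.*

*(ii) If $m_t\asymp1$ for some integer $t$, then D-SCORE fails.*

*(iii) oPCA fails, whatever the values of $m_t$.*

The proofs are in Appendix B. In part (i), Proposition 1 shows that $\|A-\Omega\|$ exceeds $\|\Omega\|$ by a power of $n$.

### 4.3 The Sharp Threshold

Define
$$J_n=\max_{t\ge2}\ \min\{\rho^{2t}m_t,\ 1/m_{t-2}\}.$$
Condition (1.1) says that $J_n\to\infty$.

**Theorem 2 (Threshold for the ratio embedding).**

*(i) If the hubs are separating and $J_n\to\infty$, then Algorithm 1 is consistent.*

*(ii) If $J_n=O(1)$, then every convex rule fails. The same holds if all hubs lie in one community and $d\le n^{\epsilon^2/36}$.*

*Hence, for separating hubs, a consistent convex rule exists if and only if $J_n\to\infty$.*

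The proof is in Appendix C. To locate the threshold, put $x=\log(n/H)/\log d$, so that $m_t=d^{t-x}$. Then
$$\begin{aligned}(\log d)^2&\ge(2+c)\log(1/\rho)\log(n/H)&&\Longrightarrow\quad J_n\to\infty,\\(\log d)^2&\le\log(1/\rho)\log(n/H)&&\Longrightarrow\quad J_n\le1.\end{aligned} \tag{4.2}$$
For the first line, take $t=\lceil x+1-c'\rceil$ with a small $c'>0$. For the second, only $x<t\le x+2$ needs checking, and there $\rho^{2t}m_t\le\rho^{2x}d^2\le1$. Between the two bounds, the answer depends on the fractional part of $x$.

## 5 Application to Power-Law Networks

Draw the labels independently with probabilities $\pi_a>0$. Let $\theta(i)=\sqrt{d_0/n}\,X_i$ and $\delta(i)=\sqrt{d_0/n}\,X_i'$. The $X_i$ are identically distributed in $[c,C]$, and $\mathbb P(X_i'>x)=x^{-1/\gamma}$ for $x\ge1$, where $0<\gamma<1/2$. All these variables are independent.

Assume $d_0\to\infty$ and $d_0=o(n^\gamma)$. Edge probabilities are capped at one, which w.h.p. has no effect. Let $\rho_\infty$ be the limit of $\rho$, and define probabilities
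$$\tilde\pi_a\ \propto\ \pi_a(\pi^TB)_a^{1/\gamma}.$$

**Corollary 1.** *The following holds for almost every positive $B$, and for every positive nonsingular $B$ if $K=2$.*

*(i) Let $d_0=n^\alpha$ with $0<\alpha<\gamma$, and let $s_n$ be the probability that D-SCORE has $\mathrm{Err}\le1/\log n$. If $(1-\gamma)/\alpha$ is an integer, then $s_n\to0$. Otherwise*
$$\liminf s_n\ge1-\sum_a\tilde\pi_a^K,$$
*and $s_n$ converges to this value when $\alpha$ is below a positive constant depending on $\gamma$.*

*(ii) Put $L=(1-\gamma)\log(1/\rho_\infty)$. If $\liminf(\log d_0)^2/\log n>2L$, then Algorithm 1 satisfies*
$$\liminf\mathbb P(\mathrm{Err}\le u)\ge1-\sum_a\tilde\pi_a^M\qquad\text{for every }u>0.$$
*If $\limsup(\log d_0)^2/\log n<L$, then every convex rule fails, for every fixed $M$.*

The proof is in Appendix D. For two symmetric communities and small nonresonant $\alpha$, D-SCORE thus succeeds with limiting probability exactly $1/2$. It succeeds when the two most cited nodes lie in different communities. With $M$ singular vectors, Algorithm 1 raises this probability to at least $1-2^{1-M}$.

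## 6 Conclusion

Consistency of D-SCORE does not require consistency of its singular vectors. When these vectors localize on separating hubs, their ratios compare path counts, and (1.1) determines whether a convex rule can recover the communities. The results are asymptotic. They do not cover the boundary $d\asymp H$, weights of infinite variance, hubs of nearly equal degree, or leading hubs on both sides.

# Appendices

## A Proofs of the Propositions

### A.1 Proof of Proposition 1

Let $\mathcal H=\{v:w_v>\sqrt\Delta\}$, which contains the hubs, and let $\mathcal L$ be its complement. Assumption 2 gives $\sum_{\mathcal H}w_v\le Cn\Delta^{-(1+\epsilon)/2}$. So the number $\deg_{\mathcal H}u$ of neighbors of $u$ in $\mathcal H$ has mean at most $Cdw_u\Delta^{-(1+\epsilon)/2}$. W.h.p., for all $u$,
$$|\deg u-\Delta_u|\le\Delta^{3/4},\qquad\deg_{\mathcal H}u\le C\Delta^{(1-\epsilon)/2},\qquad\sum_vw_v\deg_{\mathcal H}v\le n\Delta^{-\epsilon/2}. \tag{A.1}$$
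The first two bounds follow from Bernstein's inequality and $\Delta\ge n^\epsilon$. The third follows from Markov's inequality and $d=o(\sqrt\Delta)$.

For $v\in\mathcal H$, the off-diagonal sum of row $v$ of $(\mathcal A^2)_{\mathcal H\mathcal H}$ is $\sum_{u\ne v}\mathcal A(u,v)\deg_{\mathcal H\setminus\{v\}}u$. Condition on the edges not incident to $v$, and suppose that these coefficients obey the last two bounds of (A.1). The sum then has independent terms of size at most $C\sqrt\Delta$, and mean at most $C\Delta^{1-\epsilon/2}$. Bernstein's inequality and a union bound show that w.h.p. all these row sums are $O(\Delta^{1-\epsilon/2})$.

Note that $\Delta^{-\epsilon/4}\le\zeta$, and that (A.1) gives $\|\mathcal A_{\mathcal H\mathcal H}\|\le C\zeta\sqrt\Delta$. Thus $F=\mathcal A_{\mathcal L\mathcal H}$ satisfies
$$\|F^TF-\mathrm{diag}(\Delta_v)_{v\in\mathcal H}\|\le C\zeta\Delta. \tag{A.2}$$

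We use the following result of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). A symmetric $N\times N$ matrix with independent centered entries bounded by one, and with row variance sums at most $s^2$, has norm at most $C(s+\sqrt{\log N})$ w.h.p. It gives
$$\|\mathcal A_{\mathcal L\mathcal L}\|\le d+C(d\sqrt\Delta)^{1/2}\le C\zeta\sqrt\Delta.$$

Hence $\mathcal A$ is within $C\zeta\sqrt\Delta$ of $\begin{pmatrix}0&F^T\\F&0\end{pmatrix}$. By (A.2) and Assumption 3, the top $M$ eigenvalues of the latter matrix are $(1+O(\zeta))\Delta_{x_k}^{1/2}$, each at distance $c\sqrt\Delta$ from the rest of the spectrum. Its eigenvectors are $e_{x_k}+\Delta_{x_k}^{-1/2}Fe_{x_k}+O(\zeta)$. Weyl's inequality and the Davis–Kahan theorem transfer both statements to $\mathcal A$. Deleting the hubs from the same decomposition gives $\|\mathcal A'\|^2\le\Delta_{x_{M+1}}+C\zeta\Delta$.

The row of $U$ or $V$ at vertex $v$ has norm at most $Cw_v/\sqrt n$ (Wang et al., 2020, Proposition 1). Therefore $\|V^Te_{x_k}\|\le CH/\sqrt n\to0$ and $\mathbb E\|U^TAe_{x_k}\|\le C\Delta/\sqrt n=o(\sqrt\Delta)$. This proves the last claim. ∎

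### A.2 Proof of Proposition 2

Put $p=1+\epsilon$ and $\kappa=\epsilon/p$, so that $1/p+\kappa=1$. Define row vectors $Z_s$ by
$$Z_s(a)=\sum_{v\in\Sigma_s(o),\ \tau_v=a}w_v.$$
Let $\mathcal F_s$ be generated by $\Sigma_0,\dots,\Sigma_s$. Let $\mathcal X_s$ be the union of these sets and the hubs, and put $q_v=\sum_{u\in\Sigma_s}p_{uv}\le Cdw_v|Z_s|/n$.

Given $\mathcal F_s$, the vertices $v\notin\mathcal X_s$ join $\Sigma_{s+1}$ independently, with probabilities in $[q_v-q_v^p,\,q_v]$. Also $\sum_{\tau_v=a}w_vq_v=d(Z_sQ)(a)$. We can therefore write
$$Z_{s+1}=dZ_sQ-D_{s+1}+\xi_{s+1},$$
where $\mathbb E[\xi_{s+1}\mid\mathcal F_s]=0$, the vector $D_{s+1}$ is entrywise nonnegative, and
$$|D_{s+1}|\le\sum_{v\in\mathcal X_s}w_vq_v+\sum_vw_vq_v^p. \tag{A.3}$$
Iteration gives
$$d^{-s}Z_s=Z_0Q^s+\sum_{r=1}^sd^{-r}(\xi_r-D_r)Q^{s-r}. \tag{A.4}$$

Since $D_r$ and $Q$ are nonnegative, $\mathbb E|Z_s|\le Cw_od^s$. For independent centered variables and $1\le p\le2$, von Bahr and Esseen (1965) proved $\mathbb E|\sum X_j|^p\le2\sum\mathbb E|X_j|^p$. Applied conditionally, this yields
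$$\mathbb E|\xi_{s+1}|^p\le C\,\mathbb E\sum_vw_v^pq_v\le Cw_od^{s+1}.$$
Dropping the terms $D_r$ from (A.4) only increases its right side. Consequently
$$\|\xi_s\|_{L^p}\le Cw_od^{s-\kappa s},\qquad\|Z_s\|_{L^p}\le Cw_od^s. \tag{A.5}$$

By Hölder's inequality and Assumption 2, $n^{-1}\sum_{\mathcal X_s}w_v^2\le C(n^{-1}\sum_{\mathcal X_s}w_v)^\kappa$. Insert this in (A.3) and apply Hölder's inequality to the expectation:
$$\mathbb E|D_{s+1}|\le Cw_od^{s+1}\Big(\frac{w_od^s+H}n\Big)^\kappa+Cw_o^pd^{s+1}\Big(\frac{d^{s+1}}n\Big)^\epsilon.$$
For $s+1\le t-1$ we have $d^{s+1}/n\le m_{t-2}d/H\le d/H$. Also $H/n\le C/H$. Thus
$$\mathbb E|D_r|\le Cw_o^2\zeta d^r,\qquad r\le t-1. \tag{A.6}$$

Define $\eta=w_o^{-1}\sum_{r=1}^{t-1}d^{-r}(\xi_r-D_r)Q^{-r}$. It has the stated support because $Q^{-1}$ exchanges the two sides. By (A.4),
$$Z_{t-1}=d^{t-1}w_o(e_{\tau_o}+\eta)Q^{t-1}.$$
Since $\Lambda_k=(d/n)w_{x_k}(Z_{t-1}P_1)(h_k)$, the formula for $\Lambda_k$ follows. The bound on $\mathbb E|\eta|$ follows from (A.5), (A.6) and $\|Q^{-r}\|\le C^r$. The bound on $\mathbb EY_k$ follows by taking expectations in (A.4) and using (A.6). ∎

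### A.3 Proof of Proposition 3

Work on $\mathcal E$ and put $z=\hat\sigma_k>\|\mathcal A'\|$. Solving the eigenvalue equation on $G'$ by a Neumann series gives
$$\psi_k(o)=\sum_{j\le M}\psi_k(x_j)\,\Gamma_j.$$
Here $\Gamma_j$ is the sum of $z^{-\text{length}}$ over the walks from $o$ to $x_j$ that meet a hub only at their last step. Proposition 1 gives $\psi_k(x_j)=\mathbf 1\{j=k\}+O(\zeta)$.

Erase loops chronologically. Each such walk corresponds uniquely to a self-avoiding path $(v_0,\dots,v_s)$ together with, for each $r<s$, a closed walk at $v_r$ in $G'\setminus\{v_0,\dots,v_{r-1}\}$. The closed walks at a vertex $v$ have total weight at least one and at most
$$\sum_{r\ge0}z^{-2r}\|\mathcal A'^{\,r}e_v\|^2\le1+\frac{\deg v}{z^2-\|\mathcal A'\|^2}\le1+\beta_v,\qquad\beta_v:=C(w_v/H+\zeta).$$
Let $N^j_s$ count these self-avoiding paths of length $s$. Let $\tilde N^j_s$ count them with the deterministic weights $\prod_{r<s}(1+\beta_{v_r})$. Then
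$$\sum_sz^{-s}N_s^j\le\Gamma_j\le\sum_sz^{-s}\tilde N_s^j. \tag{A.7}$$

The following expectations are unconditional. Put $\mu_s^j=(\mathbb E\mathcal A)^s(o,x_j)\le Cw_om_s$. Since $\sum_vw_v^3\le CnH^{1-\epsilon}$, each type $a$ satisfies
$$\sum_{\tau_v=a}w_v^2\beta_v\le C\zeta\sum_{\tau_v=a}w_v^2.$$
Also $\beta_o\le Cw_o\zeta$. Extending the sums from self-avoiding paths to all vertex sequences, we obtain
$$\mathbb EN_s^j\le\mu_s^j,\qquad\mathbb E(\tilde N_s^j-N_s^j)\le\big[(1+Cw_o\zeta)(1+C\zeta)^{s-1}-1\big]\mu_s^j. \tag{A.8}$$

By parity and (A.8), a path of length less than $t$ from $o$ to a hub exists with probability at most $Cw_om_{t-2}$. When there is none, (A.7) bounds $|z^t\psi_k(o)-Y_k|$ on $\mathcal E$ by
$$(N_t^k-Y_k)+C\sum_{j\le M}\Big[\zeta N_t^j+(\tilde N_t^j-N_t^j)+\sum_{s>t}(c\sqrt\Delta)^{t-s}\tilde N_s^j\Big].$$
The first term is nonnegative, and its mean is at most $Cw_o^2t\zeta m_t$ by (A.8) and Proposition 2. The other terms obey the same bound, by (A.8), $t\zeta\to0$ and $d/\sqrt\Delta\le\zeta$. Markov's inequality completes the proof. ∎

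### A.4 Proof of Proposition 4

Let $y$ be supported on the types that match $t$, with $|y-e_{\tau_o}|\le c$. By (2.2), $(yP_t)(h_k)\asymp1$ and
$$\frac{(yP_t)(h_k)}{(yP_t)(h_1)}=\frac{\phi(h_k)}{\phi(h_1)}+\frac{\langle y,b\rangle}{(yP_t)(h_1)},\qquad\|b\|\le C\rho^t,$$
where $b$ does not depend on $y$. This function of $y$ is $C\rho^t$-Lipschitz. Define $z_k=w_{x_k}\phi(h_k)/(w_{x_1}\phi(h_1))\asymp1$. When $|\eta|\le c$, Proposition 2 gives
$$\Lambda_k\asymp w_om_t,\qquad\frac{\Lambda_k}{\Lambda_1}=\frac{w_{x_k}}{w_{x_1}}\big(r_{t,k}(\tau_o)+O(|\eta|\rho^t)\big)=z_k+O(\rho^t). \tag{A.9}$$

Now exclude the event $|\eta|>u$ and, for each $k$, the events
$$|Y_k-\Lambda_k|>u\rho^tm_t,\qquad|\hat\sigma_k^t\psi_k(o)-Y_k|>u\rho^tm_t.$$
Their probabilities are bounded, respectively, by Proposition 2, by Chebyshev's inequality with $\mathrm{Var}(Y_k\mid G')\le\Lambda_k$, and by Proposition 3. On the rest of $\mathcal E$ we have $\hat\sigma_k^t\psi_k(o)=\Lambda_k(1+O(u\rho^t))$. The claim follows from (A.9). ∎

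### A.5 Proof of Proposition 5

The second claim follows from Proposition 3 with $u=\zeta^{1/2}$, together with (2.3).

For the first claim, at most $2n/W^2$ nodes have a weight above $W$. It therefore suffices to treat nodes whose weights are bounded by a constant. Fix two such nodes $i\ne j$. They give at most four admissible pairs $(o_a,t_a)$. Write $\Sigma^a=\Sigma_{t_a-1}(o_a)$.

Given $G'$, the edges at the hubs are independent. A sum of independent Bernoulli variables with means $p_v$ is within total variation distance $\sum p_v^2$ of the Poisson law with the same mean (Le Cam, 1960). After discarding the overlaps of the sets $\Sigma^a$, we see that the conditional law of $(\mathbf Y(i),\mathbf Y(j))$ is within
$$C\sum_{k\le M}\Big(\sum_a\sum_{v\in\Sigma^a}p_{vx_k}^{1+\epsilon}+\sum_{a\ne b}\sum_{v\in\Sigma^a\cap\Sigma^b}p_{vx_k}\Big) \tag{A.10}$$
of $\nu_i\otimes\nu_j$. By (2.1), $\mathbb P(v\in\Sigma^a)\le Cw_vd^{t_a-1}/n$. So the first inner sum has mean at most $C\sum_am_{t_a}(dH/n)^\epsilon\le C\zeta\sum_am_{t_a}\to0$.

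W.h.p. no two of the vertices $o_a$ are adjacent; assume this. For $v\in\Sigma^a\cap\Sigma^b$, take shortest paths in $G'$ from $v$ to $o_a$ and to $o_b$. Let $y$ be their common vertex farthest from $v$, at distance $s$. Since $|t_a-t_b|\le1$, the vertex $y$ is neither $o_a$ nor $o_b$. We obtain edge-disjoint paths from $y$ to $v,o_a,o_b$, of lengths $s$, $t_a-1-s$ and $t_b-1-s$.

By (2.1), such paths exist with probability at most $Cw_vw_y^3d^{t_a+t_b-2-s}/n^3$ if $s\ge1$. If $s=0$, then $y=v$ and the bound is $Cw_v^2d^{t_a+t_b-2}/n^2$. Multiply by $p_{vx_k}\le CdHw_v/n$ and sum over $v,y,s$, using $\sum_yw_y^3\le CnH^{1-\epsilon}$. The total is at most $Cm_{t_a}m_{t_b}H^{-\epsilon}\le C\zeta^{1/2}$.

Thus (A.10) tends to zero in probability, uniformly in $i\ne j$. Under $\nu_i\otimes\nu_j$, the two summands in the proposition are independent and centered. Hence the second moment of their average tends to zero. ∎

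## B Proof of Theorem 1 (D-SCORE under Localization)

### B.1 Proof of Lemma 1

(a) Put $y=e_a/P_t(a,h_1)-e_b/P_t(b,h_1)$. Then $(yP_t)(h_k)=r_{t,k}(a)-r_{t,k}(b)$. The vector $yP_t$ is supported on the receiver types, all of which occur among the $h_k$. Its norm is at least $c\sigma_K(S)^t$. This is at least $c\rho^t$ if $\sigma_K(S)=\rho$ or if $t^*$ is bounded.

(b) Choose $k$ with $h_k\ne h_1$. By (2.2), $|r_{t,k}(a)-r_{t,k}(b)|$ is comparable to the absolute value of a $2\times2$ minor of $(S^TS)^{t/2}$ for even $t$, or of $S(S^TS)^{(t-1)/2}$ for odd $t$. For almost every $B$, the limit of $S$ has the following two properties.

1. Its singular values are distinct, and all $2\times2$ minors of the first two columns of each singular vector matrix are nonzero. This holds almost surely for a Gaussian matrix, and hence Lebesgue almost everywhere.
2. For every $t$, all $2\times2$ minors of the product above are nonzero. Before normalization these minors are polynomials in the entries. By the Cauchy–Binet formula they are positive at the matrix $(e^{ab})_{a,b\le K}$, so they do not vanish identically.

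Apply Cauchy–Binet to the singular value decomposition. By property 1, each minor equals $\rho^t(\omega+O((1-c)^t))$ with $|\omega|\ge c$, uniformly near the limit of $S$. This handles all $t$ above a constant. Property 2 and continuity handle the remaining $t$. ∎

### B.2 Proof of Theorem 1

On $\mathcal E$ the eigenvalue $\hat\sigma_1$ is simple. By the Perron–Frobenius theorem, $\psi_1$ is positive on the component of $x_1$ and zero elsewhere. Under the hypotheses, $t^*=O(1)$ and $\zeta\le n^{-c}$. Also $\lambda_{t,k}\asymp1$ on $\mathcal E$ for $t\le t^*$.

(i) Both $t=t^*-1$ and $t=t^*$ satisfy $m_t\ge n^\epsilon$ and $m_{t-2}\le n^{-\epsilon}$. Apply Proposition 4 with $u$ a small negative power of $n$. W.h.p., all but $n^{1-c}$ nodes are positive and have their D-SCORE row within $n^{-c}$ of a point $y_{g_i}$. The coordinates of these points are the numbers $\lambda_{t,k}r_{t,k}$. So $y_1,\dots,y_K$ are bounded and at mutual distance at least a constant $c_0>0$.

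Let $\hat R$ be the D-SCORE matrix, $R^0$ the matrix with rows $y_{g_i}$, and $\hat C$ the $k$-means fit. Optimality of $\hat C$ gives
$$\|\hat C-R^0\|_F^2\le4\|\hat R-R^0\|_F^2\le Cn^{1-c}\log^2n.$$
Thus all but $n^{1-c'}$ rows of $\hat C$ are within $c_0/3$ of $y_{g_i}$. Every community contains such a row, and $\hat C$ has at most $K$ distinct rows. All these nodes are therefore correctly clustered.

For a positive node, the D-SCORE$_q$ row is obtained on each side by the map $y\mapsto(1,y)/\|(1,y)\|_q$. This map is bi-Lipschitz on bounded sets, so the same argument applies. Finally, both copies of every positive node lie in the component of $x_1$. The intersection step therefore discards at most $n^{1-c}$ nodes, and the argument applies to the rest.

(ii) Apply Proposition 5 with $\mathcal T=\{t\}$. By Proposition 2 and (A.9), w.h.p. at least half of each community has all $\Lambda_k\asymp1$. Hence each community has at least $cn$ nodes with $\mathbf Y=(1,1,\dots,1)$, and at least $cn$ with $\mathbf Y=(0,1,\dots,1)$.

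Nodes of the first kind connect all the hubs. So $\psi_1>0$ at the matching copies of nodes of both kinds. Apart from $o(n)$ exceptions, the ratios on this side are $O(1)$ for the first kind and at least $c\zeta^{-1/4}>\log n$ for the second. On the other side, Proposition 4 at length $t+1$ makes the ratios $O(1)$ for all but $o(n)$ nodes.

Divide all rows by $\log n$, so that they are bounded. There are two fixed points $y\ne y'$ such that every community has $cn$ rows within $o(1)$ of each. Suppose that $\mathrm{Err}$ is below a small constant. Then the same is true of every $k$-means cluster, with a smaller $c$.

Let $\mu_1,\dots,\mu_K$ be the cluster means. Each row is assigned to a nearest mean, so the distances $\|y-\mu_a\|$ agree up to $o(1)$. Moving $cn$ rows near $y$ from another cluster into cluster $a$ therefore raises the cost by $o(n)$. Recomputing the mean of cluster $a$ then lowers it by at least $c'n\|y-\mu_a\|^2-o(n)$. Optimality forces $\mu_a=y+o(1)$. The same argument gives $\mu_a=y'+o(1)$, a contradiction.

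(iii) Let $X=[\hat U_1,\dots,\hat U_K,\hat V_1,\dots,\hat V_K]$. The $k$-means partition maximizes $\|\Pi X\|_F^2$, where $\Pi$ averages within clusters. By Proposition 1, a partition that isolates the node of $x_1$ achieves at least $1-o(1)$.

Each column of $X$ is within $o(1)$ of a vector with $O(\Delta)=o(n)$ nonzero entries. So a partition whose clusters all have size at least $cn$ achieves only $o(1)$. The optimal partition therefore has a cluster of size $o(n)$, and its error is bounded away from zero. ∎

## C Proof of Theorem 2 (Threshold for the Ratio Embedding)

### C.1 Proof of Part (i)

Choose $t$ attaining $J_n$. Then $t\le t^*$ for large $n$. By (2.3), we can apply Proposition 4 with $u\to0$ sufficiently slowly. W.h.p., all but $o(n)$ vertices $o$ that match $t$ satisfy
$$X(o)=\big(\log\lambda_{t,k}+\log r_{t,k}(\tau_o)\big)_{2\le k\le M}+o(\rho^t).$$
These $K$ centers are at mutual distance at least $c\rho^t$. With probability at least $c$, a random tuple contains one such vertex from each community. Hence w.h.p. some candidate has error $o(1)$.

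It remains to analyze step 4. By Bernstein's inequality and a union bound over the $K^n$ labelings, w.h.p.
$$\max_\ell\|\mathsf E(\ell)-\mathbb E\mathsf E(\ell)\|\le Cn\sqrt d=o(nd).$$
Define the row-stochastic matrices
$$\Phi_\pm(\ell)(a,b)=\sum_{g_i=a,\ \ell_i=b}w_{i^\pm}\Big/\sum_{g_i=a}w_{i^\pm}.$$
Then $\mathbb E\mathsf E(\ell)=\Phi_+^T\,\mathbb E\mathsf E(g)\,\Phi_-$, and $|\det\mathbb E\mathsf E(g)|\asymp(nd)^K$. Uniformly in $\ell$,
$$\frac{|\det\mathsf E(\ell)|}{|\det\mathbb E\mathsf E(g)|}=|\det\Phi_+(\ell)|\,|\det\Phi_-(\ell)|+o(1).$$

By Cauchy–Schwarz, $o(n)$ nodes carry total weight $o(n)$. So the right side tends to one for the good candidate, and is at least $1-o(1)$ for the output. By Hadamard's inequality, a row-stochastic matrix has determinant at most one in absolute value, with equality only for permutation matrices. By compactness, the output has $\Phi_+$ within $o(1)$ of a permutation matrix. Since $w_v\ge c$, its error is $o(1)$. ∎

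### C.2 Proof of Part (ii)

It suffices to find, inside any subsequence, a further subsequence along which w.h.p. every convex rule has error at least a positive constant. We may thus assume either $m_{t^*-2}\to0$ or $m_{t^*-2}\ge c$. Take $\mathcal T=\{t^*-1,t^*\}$ in the first case and $\mathcal T=\{t^*-2,t^*-1\}$ in the second. Each $t\in\mathcal T$ satisfies $c\le m_t\le d^2$ and $m_{t-2}\to0$.

If $J_n=O(1)$, then $\rho^{2t}m_t\le C$ for both $t\in\mathcal T$. The larger one has $m_t\ge cd$. This gives $\log d\le Ct^*$, and so $\log d=O(\sqrt{\log n})$. Under either hypothesis of (ii) we therefore have $d\le n^{\epsilon^2/36}$. It follows that $m_t^4\zeta\le d^9n^{-\epsilon^2/4}\le1$, and (4.1) holds.

By Proposition 2, w.h.p. at least half of each community has bounded weights and $|\eta|\le c$ at both copies. For these nodes, (A.9) gives
$$\Lambda_k\asymp m_t,\qquad|\Lambda_k-z_k\Lambda_1|\le C\sqrt{m_t}. \tag{C.1}$$
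If all hubs lie in one community, the second bound holds because $\Lambda_k=z_k\Lambda_1$ exactly.

Consider independent Poisson variables $Y_k$ whose means satisfy (C.1). For any signs $s_2,\dots,s_M$, the event
$$Y_k\ge1\ \ (1\le k\le M),\qquad s_k(Y_k-z_kY_1)\ge1\ \ (2\le k\le M) \tag{C.2}$$
has probability at least $c$. When $m_t$ exceeds a large constant, this follows from the central limit theorem. One requires $|Y_1-\Lambda_1|\le\sqrt{m_t}$ and $s_k(Y_k-\Lambda_k)/\sqrt{m_t}\in[C',2C']$, with $C'$ a large constant. When $m_t$ is bounded, take $Y_1=N$ and $Y_k\in\{1,N^2\}$ according to $s_k$, with $N$ a large fixed integer.

Apply Proposition 5 to (C.2) on both sides together, for each community and each choice of signs. Let $z^*\in(0,\infty)^{2M-2}$ have coordinates $z_k(\hat\sigma_1/\hat\sigma_k)^t$. W.h.p., **every community has at least $cn$ positive nodes with $R(i)$ in each open orthant centered at $z^*$.**

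Now take any convex rule. Its sets are disjoint and $K\ge2$, so some $\mathcal C_a$ does not contain $f(z^*)$. A convex set that meets every closed orthant centered at a point contains that point. Hence $\mathcal C_a$ misses one of the closed orthants centered at $f(z^*)$.

Since $f$ is nondecreasing in each coordinate, no positive node in the corresponding orthant at $z^*$ receives label $a$. Whichever community is matched to $a$, at least $cn$ of its nodes are misclustered. This proves (ii).

If $J_n\not\to\infty$, then (ii) applies along a subsequence. This gives the last statement of the theorem. ∎

## D Proof of Corollary 1

Choose $\epsilon<\min\{\gamma,1/\gamma-2\}$. By the law of large numbers, Assumptions 1 and 2 hold w.h.p., $d\asymp d_0$, and $\Psi_\pm^2\to\mathrm{diag}(\pi)$. Senders have expected degree $O(d_0)$. Receiver $j^-$ has expected degree $(1+o(1))\,d_0\,\mathbb E[X_1]\,(\pi^TB)_{g_j}X_j'$.

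The points $n^{-\gamma}(\pi^TB)_{g_j}X_j'$, marked by $g_j$, converge to a Poisson process. Its mean measure gives mass $\pi_a(\pi^TB)_a^{1/\gamma}x^{-1/\gamma}$ to $(x,\infty)\times\{a\}$. Its largest points are distinct, and their marks are independent with law $\tilde\pi$.

Therefore, outside an event of arbitrarily small probability, Assumption 3 holds with suitable constants and $H\asymp n^\gamma$. The hubs meet at least two communities with limiting probability $1-\sum_a\tilde\pi_a^M$. In that case they are separating by Lemma 1.

Now condition on the parameters. In part (i), $m_t\asymp n^{\gamma+\alpha t-1}$ for bounded $t$. Theorem 1, with a smaller $\epsilon$ if needed, gives the first two claims. If $\alpha<\epsilon^2/36$ for the original $\epsilon$, Theorem 2(ii) gives the matching upper bound on $s_n$. Part (ii) follows from Theorem 2 and (4.2), since $\log(n/H)=(1-\gamma+o(1))\log n$. ∎
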